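\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,natbib}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{ass}{Assumption}[section]
\newcommand{\mE}{\mathbb E}
\newcommand{\mP}{\mathbb P}
\newcommand{\mR}{\mathbb R}
\newcommand{\II}{\mathbb I}
\newcommand{\vth}{{\vec\theta}}
\newcommand{\bPhi}{\bar\Phi}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\done}{\hfill$\square$}

\begin{document}
\title{Sharp Asymptotics of Maximin Procedures\\ for Testing Many Independent Normal Means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A maximin multiple testing procedure maximizes the worst-case power over a set of alternatives, subject to strong control of the family-wise error rate. Without restrictions on their form, such procedures have been computed only for two or three hypotheses. We determine the maximin value as the number of hypotheses $K$ grows, for one-sided tests of independent normal means with unit variance, when power is evaluated over configurations with all effects at least $\theta_0$. At level $\alpha$, the smallest $\theta_0$ that guarantees $r=K^{o(1)}$ discoveries with probability $\beta\in(\alpha,1)$ is asymptotic to
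$$\frac{48}{\pi^2}\,\operatorname{artanh}^2\!\left\{(1-\alpha/\beta)^{1/(2r)}\right\}(2\log K)^{-3/2},$$
and explicit randomized procedures come arbitrarily close to this constant. For fixed $r$, Holm's procedure and every other weakly monotone procedure need effects larger by a factor of order at least $\log K$. Average power behaves very differently. For fixed $\theta_0$, its maximin value exceeds $\alpha$ by $\exp\{-(c+o(1))(\log K)^{4/3}\}$, with $c$ explicit, and at some alternative a maximin procedure almost always rejects either everything or nothing.
\end{abstract}

\section{Introduction}

Strong control of the family-wise error rate (FWER) is the usual requirement when no false discovery can be tolerated. To judge the procedures that meet it, we need to know how much power the requirement allows. For one hypothesis the answer comes from the Neyman--Pearson theory. For several hypotheses, the classical optimality results compare a procedure only with others of a restricted form, such as monotone rules \citep{LRS05}.

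\cite{RHPA22} removed such restrictions by writing multiple testing as an optimization problem over all decision rules. For complex alternatives they proposed a {\em maximin} formulation: maximize the minimal power over configurations with all $K$ effects at least $\theta_0$, while controlling the error at every configuration. They gave a sufficient condition for a solution and checked it numerically for two and three normal means. The resulting rules are not monotone, and they improve on the procedure of \cite{Holm79}. Their work leaves three questions. What can the maximin procedure achieve when $K$ is large? Does the sufficient condition continue to hold? Can monotonicity, which cost little in their examples, cost a great deal?

We answer these questions for independent normal means under FWER control, as $K\to\infty$. We treat both notions of power that they use when all nulls are false: the probability of any discovery, and average power.

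Our main result, in \S~\ref{sec:main}, concerns the probability of making at least $r$ discoveries. For every $r=K^{o(1)}$ we find the smallest effect size at which this probability can be guaranteed, including the constant. For example, if $\theta_0=c\,(2\log K)^{-3/2}$, then the maximin probability of any discovery converges to
$$\min\left\{1,\ \alpha\cosh^2\left(\pi\sqrt{c/48}\right)\right\}.$$
The procedures that approach this limit have a simple form. They sum an explicit oscillating function of the test statistics to bound the number of true nulls {\em among the largest statistics}, and they reject as many of the top hypotheses as the bound permits.

In \S~\ref{sec:avg} we turn to average power. The rule that ignores the data and rejects everything with probability $\alpha$ has average power $\alpha$. We find the sharp exponent of the amount by which the maximin procedure beats it. For fixed $\theta_0$ this amount is smaller than every power of $1/K$. As a consequence, the sufficient condition of \cite{RHPA22} fails for average power at all large $K$.

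In \S~\ref{sec:mon} we show that monotonicity can cost all of the nontrivial power. If $(\log K)^{-3/2}\ll\theta_0\ll(\log K)^{-1/2}$, the maximin probability of any discovery tends to one, while no weakly monotone procedure guarantees more than $\alpha+o(1)$. Table~\ref{tab} summarizes the comparison, and \S~\ref{sec:related} relates it to previous work.

\begin{table}[ht]
\centering
\caption{\label{tab} What can be guaranteed with a fixed probability $\beta\in(\alpha,1)$ when all $K$ effects are at least $\theta_0$. Entries are correct up to a factor $1+o(1)$, and $t=\sqrt{2\log K}$.}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
 & Effect size needed & Log number of discoveries\\
 & for one discovery & at fixed $\theta_0$\\
\hline
Weakly monotone rules (\S~\ref{sec:mon}) & at least $\frac12\log(\beta/\alpha)\,t^{-1}$ & at most $2\theta_0t$\\
\hline
All rules (\S~\ref{sec:main}) & $\frac{48}{\pi^2}\operatorname{arcosh}^2(\sqrt{\beta/\alpha})\,t^{-3}$ & $\pi\sqrt{\theta_0/12}\;t^{3/2}$\\
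\hline
\end{tabular}
\end{table}

Standardized effects grow as the square root of the sample size. For a fixed number of discoveries, monotone procedures therefore need samples larger than necessary by a factor of order at least $(\log K)^2$. These statements are asymptotic, they use the exact normal model, and they concern families in which all or nearly all nulls are false. We return to these limitations in \S~\ref{sec:discuss}.

\section{Maximin procedures for many normal means}\label{sec:main}

\subsection{Problem formulation and notation}

We observe independent $X_k\sim N(\theta_k,1)$, $k=1,\ldots,K$, and test $H_{0k}:\theta_k\le0$ against $H_{Ak}:\theta_k>0$. We write $\phi$ and $\bPhi$ for the standard normal density and upper tail, and $t=\sqrt{2\log K}$. The level $\alpha\in(0,1)$ is fixed.

A policy $\vec D$ maps the data, and possibly an independent random number, to a vector of decisions in $\{0,1\}^K$. It makes $R$ rejections, of which $V$ are false. It is {\em valid} if $\mP_\vth(V>0)\le\alpha$ for all $\vth\in\mR^K$. The maximin values are
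\begin{align}
\Pi^*_{\ge r}(K,\theta_0)&=\sup_{\vec D\text{ valid}}\ \inf_{\vth\in[\theta_0,\infty)^K}\mP_\vth(R\ge r),\label{eq:pr}\\
\Pi^*_{avg}(K,\theta_0)&=\sup_{\vec D\text{ valid}}\ \inf_{\vth\in[\theta_0,\infty)^K}\mE_\vth(R/K).\label{eq:pavg}
\end{align}
Problem \eqref{eq:pr} with $r=1$ and Problem \eqref{eq:pavg} are the maximin problems of \cite{RHPA22} for the power functions they call $\Pi_{any}$ and $\Pi_K$. Apart from the sign of the alternatives, there are two differences, and neither affects our results.

First, they use point nulls. Our impossibility proofs use the error constraints only on $[0,\infty)^K$, and our policies are valid on $\mR^K$, so the results hold under either convention.

Second, they do not randomize. This does not change the suprema. Write $X_k=\delta(J_k+U_k)$ with $J_k$ an integer and $U_k\in[0,1)$, and form $U_k',U_k''$ from the odd and even binary digits of $U_k$. Uniformly in $\vth$, the pair $(\delta(\vec J+\vec U'),\sum_kU_k''\bmod1)$ is within $O(K\delta)$ in total variation of $\vec X$ paired with an independent uniform variable. We can apply any randomized policy to this pair, after thinning it by a factor $1-O(K\delta)$ to preserve the level, and let $\delta\to0$.

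\subsection{The critical effect size}

For $\beta\in(\alpha,1)$, define
$$\theta^*_K(r,\beta)=\inf\{\theta_0>0:\Pi^*_{\ge r}(K,\theta_0)\ge\beta\},\qquad
a_r=\operatorname{artanh}\left\{(1-\alpha/\beta)^{1/(2r)}\right\}.$$
The sequence $a_r$ is increasing, with $\cosh^2a_1=\beta/\alpha$ and $a_r=\frac12\log r+O(1)$.

\begin{thm}\label{thm:main}
Fix $0<\alpha<\beta<1$, and let $r=r(K)$ be positive integers with $\log r=o(\log K)$. Then, as $K\to\infty$,
$$\theta^*_K(r,\beta)=(1+o(1))\,\frac{48\,a_r^2}{\pi^2\,(2\log K)^{3/2}}.$$
\end{thm}

Proofs that are not given in the text are in Appendix~\ref{app}. The value $\Pi^*_{\ge r}$ lies in $[\alpha,1]$ and is monotone in $\theta_0$ and in $r$, so we can invert the theorem in either variable.

\begin{coro}\label{cor:main}
\begin{enumerate}
\item For fixed $r\ge1$ and $c>0$,
$$\lim_{K\to\infty}\Pi^*_{\ge r}\left(K,\,c\,t^{-3}\right)=\min\left\{1,\ \frac{\alpha}{1-\tanh^{2r}(\pi\sqrt{c/48})}\right\}.$$
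\item For fixed $\theta_0>0$ and $\beta\in(\alpha,1)$, the largest $r$ with $\Pi^*_{\ge r}(K,\theta_0)\ge\beta$ is
$$\exp\left\{(1+o(1))\,\pi\sqrt{\theta_0/12}\;(2\log K)^{3/4}\right\}.$$
\end{enumerate}
\end{coro}

\subsection{Counting nulls and hiding them}

Fix a cutoff $z$, and let $p(\theta)=\bPhi(z-\theta)$ be the probability of exceeding it. Both sides of Theorem~\ref{thm:main} depend on how well the data can bound the fraction of true nulls among the exceedances.

\begin{definition}
A {\em null score} at cutoff $z$ is a function $\psi:\mR\to[-1,1]$, nonnegative on $(z,\infty)$, such that for $X\sim N(\theta,1)$,
$$\mE_\theta\psi(X)\ge p(\theta)\ \text{ if }\theta\le0,\qquad \mE_\theta\psi(X)\ge0\ \text{ if }\theta>0.$$
\end{definition}

At every configuration, the mean of $\sum_k\psi(X_k)$ is at least the expected number of null exceedances. The indicator $\II\{x>z\}$ is a null score. We want one whose mean is a small fraction of $p(\theta)$ for all $\theta\ge\theta_0$.

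The next two propositions share the following setting. The value $\kappa=1/2$ is used for Problem~\eqref{eq:pr}, and $\kappa=1$ for Problem~\eqref{eq:pavg}.

\begin{ass}\label{ass}
The numbers $\kappa\in\{1/2,1\}$ and $\eta\in(0,1)$ are fixed, $z\to\infty$, $0<\theta_0=o(z)$, and
$$a=\pi\sqrt{\kappa\theta_0z^3/24}$$
is bounded away from zero.
\end{ass}

\begin{prop}\label{prop:score}
Under Assumption~\ref{ass}, for all large $z$ there is a null score $\psi$ with $\mE_0\psi=(1+o(1))p(0)$ and
$$\mE_\theta\psi\le\frac{p(\theta)}{\cosh^2\{(1-\eta)a\}}\qquad\text{for all }\theta\ge\theta_0.$$
If $\kappa=1/2$, it also satisfies $\mE_\theta\psi^2\le p(\theta)$ for all $\theta\ge0$.
\end{prop}

The score is an elementary function. Put $\Lambda=\kappa z-\theta_0$ and
\begin{equation}\label{eq:Btau}
B=\frac{\pi\Lambda}{2\kappa},\qquad \tau=\frac{\kappa B^3}{3\pi}=\frac{\pi^2\Lambda^3}{24\kappa^2},\qquad
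\omega(y)=\frac{2\kappa}{\pi}\int_y^B\sqrt{b^2-y^2}\,db.
\end{equation}
Then $\psi$ is constant above $z$ and zero below $z-B$. For $x=z-y$ with $0<y<B$, it is proportional to
$$e^{(1-\kappa)x^2/2}\,\sqrt y\,\left(1-e^{-\eta\tau/(2y)}\right)^2\sin\omega(y).$$
Informally, the ratio $\mE_\theta\psi/p(\theta)$ is close to a multiple of $\cos^2\sqrt{\tau(\theta-\theta_0)}$ near $\theta_0$. This function lies in $[0,1]$ for $\theta\ge\theta_0$, and it rises to about $\cosh^2a$ at $\theta=0$.

In the other direction, a fraction $\cosh^{-2}a$ of nulls can be hidden from every policy.

\begin{prop}\label{prop:priors}
Under Assumption~\ref{ass}, for all large $z$ there are priors $\nu_1$ on $[\theta_0,\infty)$ and $\nu_0$ on $\{0\}\cup[\theta_0,\infty)$ whose marginal densities $f_j(x)=\int\phi(x-\theta)\,d\nu_j(\theta)$ satisfy
\begin{align}
&\frac{\nu_0(\{0\})\,\phi(x)}{f_0(x)}\ge\frac1{\cosh^2\{(1+\eta)a\}}\qquad\text{for all }x\le z,\label{eq:post}\\
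&\int_z^\infty f_0\le e^{-(1-\eta)z^2/2},\qquad
\int\left|\frac{f_1}{f_0}-1\right|^{1/\kappa}f_0\le e^{-(1-\eta)z^2/2}.\label{eq:close}
\end{align}
\end{prop}

Let $\mP_{\nu_j}$ denote probability when the $\theta_k$ are drawn independently from $\nu_j$, and let $q$ be the right side of \eqref{eq:post}. Under $\mP_{\nu_0}$, the $\theta_k$ are independent given the data, and each one with $X_k\le z$ is zero with conditional probability at least $q$. Every valid policy therefore satisfies
\begin{equation}\label{eq:bayes}
\alpha\ \ge\ \mP_{\nu_0}(V>0)\ \ge\ \mE_{\nu_0}\left\{1-(1-q)^R\right\}-Ke^{-(1-\eta)z^2/2}.
\end{equation}

\subsection{The asymptotically maximin procedures}

Given a null score $\psi$ at cutoff $z$ and a number $h\in(0,1/2]$, the {\em score policy} at level $\alpha\ge1/K$ has three steps.
\begin{enumerate}
\item Compute $N=\#\{k:X_k>z\}$ and
$$\widehat N_0=\sum_k\psi(X_k)+h\Big\{N+\sum_k\psi^2(X_k)\Big\}+\frac{\log K}{h}.$$
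\item Find the largest $R\in\{0,\ldots,N\}$ such that
$$\prod_{j=0}^{R-1}\Big(1-\frac{\widehat N_0}{N-j}\Big)_+\ge1-\alpha+\frac1K.$$
\item Reject the hypotheses with the $R$ largest statistics.
\end{enumerate}
It requires $K$ evaluations of $\psi$ and one sort.

\begin{thm}\label{thm:policy}
\begin{enumerate}
\item Every score policy is valid.
\item Fix $\eta\in(0,1)$. Suppose that $\theta_0=o(t)$, that $\theta_0t^3$ is bounded away from zero, and that $\log r=o(\log K)$. Use $z=(1-\eta)t$, $h=\{K\bPhi(z)\}^{-1/2}$ and the score of Proposition~\ref{prop:score} with $\kappa=1/2$. Put
$$q=\cosh^{-2}\left\{(1-\eta)^{5/2}\,\pi\sqrt{\theta_0t^3/48}\right\}.$$
If $\pi_0=\pi_0(K)\ge0$ satisfies $\liminf\,(1-q-\pi_0)_+^r>1-\alpha$, then $\mP_\vth(R\ge r)\to1$, uniformly over $\vth\in(\{0\}\cup[\theta_0,\infty))^K$ with at most $\pi_0K$ zeros.
\end{enumerate}
\end{thm}

To approach the bound of Theorem~\ref{thm:main}, we take $\beta'$ slightly larger than $\beta$, apply the score policy at level $\alpha/\beta'$ with probability $\beta'$, and otherwise reject nothing.

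The gain does not require every null to be false. For $r=1$ and a fixed fraction $\pi_0<\alpha$ of zero effects, Theorem~\ref{thm:policy} gives a discovery with probability tending to one once $\theta_0$ is a large enough multiple of $(\log K)^{-3/2}$.

\section{Beyond a fixed number of discoveries: average power}\label{sec:avg}

Average power is the objective in the maximin examples of \cite{RHPA22}. For fixed $\theta_0>0$, put
$$z_K=\left(\frac{6\log^2K}{\pi^2\theta_0}\right)^{1/3}.$$
This is the cutoff at which $2a=\log K$ when $\kappa=1$.

\begin{thm}\label{thm:avg}
Fix $\alpha\in(0,1)$ and $\theta_0>0$. As $K\to\infty$,
$$\Pi^*_{avg}(K,\theta_0)=\alpha+\exp\left\{-\left(\tfrac12+o(1)\right)\left(\frac{6\log^2K}{\pi^2\theta_0}\right)^{2/3}\right\}.$$
Moreover, there is a sequence $\rho_K=\exp\{-(\frac12+o(1))z_K^2\}$ with the following property. For every valid policy whose minimal average power over $[\theta_0,\infty)^K$ is at least $\alpha$, some $\vth\in[\theta_0,\infty)^K$ satisfies
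$$\mP_\vth(0<R<K)\le\rho_K,\qquad|\mP_\vth(R=K)-\alpha|\le\rho_K.$$
\end{thm}

Thus a policy that is maximin for average power has an alternative at which it makes no discovery with probability $1-\alpha+o(1)$. At the same alternative, Bonferroni's procedure makes a discovery with probability tending to one.

The sufficient condition in Theorem 3.1 of \cite{RHPA22} identifies the maximin value with the value of a {\em single objective} problem. That problem maximizes the power at one point $(\theta_1,\ldots,\theta_1)$, with $\theta_1\ge\theta_0$, over all valid policies.

\begin{coro}
Fix $\alpha$ and $\theta_0$. For all large $K$ and every $\theta_1\ge\theta_0$, the single objective value for average power is strictly larger than $\Pi^*_{avg}(K,\theta_0)$. Hence the sufficient condition fails.
\end{coro}
{\bf Proof:}
The function $\chi(x)=1-\sqrt2\,e^{-(x-\theta_1)^2/2}$ has $|\chi|\le1$ and $\mE_\theta\chi=1-e^{-(\theta-\theta_1)^2/4}\ge0$. This mean is zero at $\theta_1$, and it is at least $c=1-e^{-\theta_0^2/4}$ for $\theta\le0$. Let $\delta=\min(\alpha,1-\alpha)/(K+1)$. Reject everything with probability $\alpha+\delta\{c-\sum_k\chi(X_k)\}$, and otherwise nothing. This policy is valid. Its power at $(\theta_1,\ldots,\theta_1)$ is $\alpha+c\delta$, whereas $\Pi^*_{avg}=\alpha+o(1/K)$. \done

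\section{The cost of a weak monotonicity constraint}\label{sec:mon}

A policy is {\em weakly monotone} if increasing some of the statistics never removes a rejection \citep{RHPA22}. For randomized policies we require this at each value of the random number. The class contains every closed testing procedure with monotone local tests, including those of Holm and Hommel.

\begin{prop}\label{prop:mon}
Uniformly over valid weakly monotone policies, $r\ge1$ and $0<\theta_0\le t/2$,
$$\left\{1-(1-e^{-2\theta_0t})^r\right\}\,\mP_{(\theta_0,\ldots,\theta_0)}(R\ge r)\le\alpha+o(1).$$
\end{prop}

In this range, $\mP(R\ge r)\ge\beta$ forces $e^{-2\theta_0t}\le(1+o(1))\cosh^{-2}a_r$, that is,
$$\theta_0\ge(1-o(1))\,t^{-1}\log\cosh a_r.$$
This gives the first row of Table~\ref{tab}. For $r=K^{o(1)}$, the ratio of this bound to $\theta^*_K(r,\beta)$ is of order $\log K/\log(1+r)$, which tends to infinity. If $t^{-3}\ll\theta_0\ll t^{-1}$, then $\Pi^*_{\ge1}\to1$ by Corollary~\ref{cor:main}, while the minimal probability of any discovery is at most $\alpha+o(1)$ for every valid weakly monotone policy.

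\section{Related work on optimal and maximin procedures}\label{sec:related}

\subsection{Previous work on optimal FWER control}

\cite{LRS05} proved maximin properties of stepwise procedures within a class of monotone rules. We take the criterion $\mP(R\ge r)$ from them, although they minimize it over configurations with at least $r$ large effects, where we require $K$. They noted that non-monotone rules can do better. Unrestricted optimal rules were computed for two hypotheses by \cite{RLY14}, and for up to three by \cite{RHPA22}.

Later work has followed two directions. For simple alternatives, \cite{DH26} give an algorithm for general $K$, run it up to $K=21$, and report gains that grow with $K$. Their error guarantee holds at the specified alternative. For complex alternatives, \cite{HKR23}, \cite{KHR25} and \cite{LD26} work within weakly monotone policies. Sharp large-$K$ boundaries are known for sparse signals under other risks \citep{ACR24}. We know of no earlier determination of the large-$K$ behavior of \eqref{eq:pr} or \eqref{eq:pavg}, even up to constants.

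\subsection{Previous work on estimating the number of nulls}

Sharpening a multiplicity correction with an estimate of the number of true nulls goes back to \cite{SS82}; see \cite{FG09} for FWER control. \cite{Jin08} estimated the proportion of nonzero normal means with oscillating kernels, and \cite{IW22} give confidence intervals for posterior quantities in normal mixtures. Our score builds on these ideas. Its bias is one-sided at every effect size, and is controlled relative to the exceedance probability $p(\theta)$. The exchange argument that lets us reject the largest statistics adapts the likelihood ratio ordering argument of \cite{RHPA22}.

The duality between linear estimators and pairs of nearly indistinguishable priors is well established in functional estimation \citep{LNS99,CL11,WY19}. \cite{PW19} develop it in general and combine it with complex analysis. The last step of Lemma~\ref{lem:upper} is a local version of a classical interpolation argument for functions of exponential type \citep{Boas54}. The new analytic step is the sharp solution of the extrapolation problem in Lemmas~\ref{lem:lower} and~\ref{lem:upper}, which yields the constants in Theorems~\ref{thm:main} and~\ref{thm:avg}.

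\section{Discussion and conclusion}\label{sec:discuss}

For many independent normal means, the choice of objective decides what maximin optimization delivers. When the goal is to guarantee $r=K^{o(1)}$ discoveries, it reduces the required effect size by an unbounded factor relative to every weakly monotone procedure. When the goal is average power at a fixed effect size, it leads to a rule whose worst-case behavior is almost that of a coin toss. This favors $\mP(R\ge r)$ as the objective in large problems.

The score policy extracts information from the exact shape of the normal density, and its validity depends on that shape and on independence. It is not monotone, and the effect sizes at which it succeeds cannot be reached by any weakly monotone rule. Our results therefore quantify what is at stake in the debate over counter-intuitive tests \citep{PerlmanWu99}. The limits are taken on the scale of $\log K$, and we make no claim about the gain at a particular finite $K$. We have not determined the critical effect size when $r$ is a power of $K$, its sharp constant when a fixed fraction of the nulls is true, or the analogous values under false discovery rate control.

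\appendix
\section{Proofs}\label{app}

\subsection*{Two lemmas on entire functions}

Fix $\kappa$, let $\Lambda\to\infty$, and define $B,\tau,\omega$ by \eqref{eq:Btau}. Note that $\tau/B\asymp\Lambda^2$. Let $\Omega$ be the Riemann sphere cut along $[-B,B]$, and take the branch of $\sqrt{y^2-b^2}$ that is asymptotic to $y$ at infinity. Both lemmas use the function
$$T(y)=\frac{2\kappa}{\pi}\int_0^B\left(y-\sqrt{y^2-b^2}\right)db,\qquad y\in\Omega.$$
It has the following properties.
\begin{enumerate}
\item[(T1)] $T$ is analytic, bounded and odd on $\Omega$. It is continuous up to each side of the cut, and purely imaginary on the imaginary axis.
\item[(T2)] For $|y|>B$, $T(y)=(\tau/y)\{1+\sum_{j\ge1}c_j(B/y)^{2j}\}$, with absolute constants $c_j>0$.
\item[(T3)] For $0<y\le B$, $T(y\mp i0)=\Lambda y-\kappa y^2/2\pm i\omega(y)$.
\end{enumerate}
The integrand has the properties in (T1), with modulus at most $b$. Property (T2) follows from the binomial series, and (T3) from $\int_0^y\sqrt{y^2-b^2}\,db=\pi y^2/4$.

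\begin{lem}\label{lem:lower}
Fix $\epsilon\in(0,1/2)$, and let
$$g(y)=c\,\tau^{-3/2}\sqrt y\,(1-e^{-\epsilon\tau/y})^2\sin\omega(y),\qquad G(\lambda)=\int_0^Bg(y)\,e^{\lambda y-\kappa y^2/2}dy.$$
There is a bounded choice of $c=c(\Lambda)>0$ such that $|G|\le1$ on $(-\infty,\Lambda]$ and, uniformly in $s\ge0$,
$$G(\Lambda+s)=J(s)+o(1),\qquad J(s)\ge(1-o(1))\cosh\left(2\sqrt{(1-2\epsilon)\tau s}\right),$$
where $J=J_\Lambda$ is nondecreasing.
\end{lem}
{\bf Proof:}
We start with $c=1/\pi$ and normalize at the end. Let $\mathcal C$ be the imaginary axis, oriented upward, with the segment $[-i,i]$ replaced by the right unit semicircle $\mathcal C_0$. We use Laplace's formula
\begin{equation}\label{eq:laplace}
\frac1{2\pi i}\int_{\mathcal C}e^{bv}v^{-\sigma}dv=\frac{b^{\sigma-1}}{\Gamma(\sigma)},\qquad b>0,\ \sigma>1.
\end{equation}
Put $U(v)=T(\tau/v)$ and $m(v)=v^{-5/2}(1-e^{-\epsilon v})^2$.

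{\em Step 1: a contour representation.} We claim that for real $x$,
\begin{equation}\label{eq:contour}
G(\Lambda+x/\tau)=\frac1{2\pi i}\int_{\mathcal C}e^{x/v+U(v)}m(v)\,dv.
\end{equation}
To the right of $\mathcal C$, the integrand is analytic off the cut $[\tau/B,\infty)$ and is $O(|v|^{-5/2})$. Folding $\mathcal C$ onto the cut turns the right side into
$$\frac1\pi\int_{\tau/B}^\infty e^{x/v}\,m(v)\operatorname{Im}e^{U(v+i0)}\,dv.$$
The substitution $y=\tau/v$ and (T3) give \eqref{eq:contour}.

{\em Step 2: the limiting function.} Let $F(x)$ be the right side of \eqref{eq:contour} with $U(v)$ replaced by $v$. Expand $e^{x/v}$ and apply \eqref{eq:laplace}. With $b=1-u_1-u_2$,
$$F(x)=\sum_{n\ge0}\frac{x^n}{n!}\,\frac{1-2(1-\epsilon)^{n+3/2}+(1-2\epsilon)^{n+3/2}}{\Gamma(n+5/2)}
=\int_0^\epsilon\!\!\int_0^\epsilon\frac{\cosh(2\sqrt{bx})}{\sqrt{\pi b}}\,du_1du_2.$$
The second equality writes the second difference as a double integral and uses $n!\,\Gamma(n+\frac12)=\sqrt\pi\,(2n)!/4^n$. Hence $F(0)>0$, and $|F(x)|\le F(0)$ for $x\le0$. For $x\ge0$, $F$ is increasing and $F(x)\ge F(0)\cosh(2\sqrt{(1-2\epsilon)x})$.

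{\em Step 3: the difference.} We have
$$G(\Lambda+x/\tau)-F(x)=\frac1{2\pi i}\int_{\mathcal C}e^{x/v}\left(e^{U(v)}-e^v\right)m(v)\,dv.$$
By (T2), $U(v)\to v$ locally uniformly. On the two rays of $\mathcal C$, all three exponentials have modulus one and $m$ is integrable. By dominated convergence the rays contribute $o(1)$, uniformly in $x\in\mR$. On $\mathcal C_0$,
$$\left(e^{U(v)}-e^v\right)m(v)=v^{-1/2}\left(e^{U(v)-v}-1\right)\int_0^\epsilon\!\!\int_0^\epsilon e^{bv}du_1du_2=\sum_{j\ge0}\delta_jv^{j-1/2}.$$
Here $\delta_j\ge0$ by (T2), and setting $v=1$ shows that $\sum_j\delta_j\to0$. So $\mathcal C_0$ contributes $\sum_j\delta_jI_j(x)$, where
$$I_j(x)=\frac1{2\pi i}\int_{\mathcal C_0}e^{x/v}v^{j-1/2}dv=\frac1{2\pi i}\int_{\mathcal C_0}e^{xw}w^{-j-3/2}dw.$$
For $x\le0$, $|I_j(x)|\le1/2$. For $x>0$, adding the two rays to the last integral changes it by at most $2/\pi$, so \eqref{eq:laplace} gives $|I_j(x)-x^{j+1/2}/\Gamma(j+\frac32)|\le1$. Therefore, uniformly in $x\in\mR$,
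$$G(\Lambda+x/\tau)=F(x)+\sum_{j\ge0}\delta_j\frac{x_+^{j+1/2}}{\Gamma(j+3/2)}+o(1).$$
The sum is nonnegative and nondecreasing, and it vanishes for $x\le0$. Dividing $G$ by $\sup_{\lambda\le\Lambda}|G(\lambda)|=F(0)+o(1)$ proves the lemma. \done

\begin{lem}\label{lem:upper}
Let $0<d=o(\Lambda)$. Uniformly over entire functions $G$ with $|G(\lambda)|\le e^{(\re\lambda)^2/(2\kappa)}$ on $\mathbb C$ and $|G|\le1$ on $[0,\Lambda]$,
$$|G(\Lambda+d)|\le(1+o(1))\cosh\left\{(2+o(1))\sqrt{\tau d}\right\}.$$
\end{lem}
{\bf Proof:}
{\em Step 1: the maximum principle.} On $\Omega$, define
$$L(y)=\Lambda-T'(y)=\frac{2\kappa}{\pi}\int_0^B\frac{y\,db}{\sqrt{y^2-b^2}}=\frac{2\kappa}\pi\,y\arcsin\frac By,\qquad P(y)=T(y)-yT'(y).$$
Both functions are bounded and continuous up to each side of the cut, because the arcsine grows only logarithmically at $y=0$. On the imaginary axis, including infinity, $L\in[0,\Lambda]$ and $\re P=0$. On both sides of $(0,B]$, (T3) gives $\re L=\kappa y$ and $\re P=\kappa y^2/2=(\re L)^2/(2\kappa)$.

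It follows that $|G(L(y))e^{-P(y)}|\le1$ on the boundary of $\{\re y>0\}\setminus(0,B]$, and hence inside it. Since $L$ is even and $P$ is odd,
\begin{equation}\label{eq:maxp}
|G(L(y))|\le e^{|\re P(y)|},\qquad y\in\Omega.
\end{equation}

{\em Step 2: a change of variable.} Put $u=B/y$. By (T2),
$$P=\frac{2\tau}{B}\,u\,\{1+O(u^2)\},\qquad L-\Lambda=\frac{\tau}{B^2}\,u^2\,\{1+O(u^2)\},$$
where the expressions in braces are even analytic functions of $u$ that do not depend on $\Lambda$. So there is a constant $c_0>0$ such that $u$ is an odd analytic function of $\xi=P$ on $|\xi|\le c_0\Lambda^2$. On this disc, $H(\xi)=G(L)$ is even and analytic, and $|H(\xi)|\le e^{|\re\xi|}$ by \eqref{eq:maxp}. Since $\tau/B^2\asymp\Lambda$ and $d=o(\Lambda)$, the value $L=\Lambda+d$ is taken at a positive $u=o(1)$. The corresponding point is $\xi_0=(2+o(1))\sqrt{\tau d}=o(\Lambda^2)$.

{\em Step 3: interpolation.} Choose an integer $n$ with $c_0\Lambda^2/2\le(n+\frac12)\pi\le c_0\Lambda^2$. On the circle $|\xi|=(n+\frac12)\pi$, the ratio $e^{|\re\xi|}/|\sinh\xi|$ is bounded by an absolute constant. The integral of $H(\xi)/\{(\xi^2-\xi_0^2)\sinh\xi\}$ over this circle is therefore $O(\Lambda^{-2})$. Summing the residues at $\pm\xi_0$ and at the points $ij\pi$ gives
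$$\frac{H(\xi_0)}{\xi_0\sinh\xi_0}=\sum_{|j|\le n}\frac{(-1)^jH(ij\pi)}{j^2\pi^2+\xi_0^2}+O(\Lambda^{-2}).$$
Now $|H(ij\pi)|\le1$ and $\sum_{j\in\mathbb Z}(j^2\pi^2+\xi_0^2)^{-1}=\coth(\xi_0)/\xi_0$. Hence $|H(\xi_0)|\le\{1+O(\xi_0/\Lambda^2)\}\cosh\xi_0$. \done

\subsection*{Proof of Proposition \ref{prop:score}}

Apply Lemma~\ref{lem:lower} with $\Lambda=\kappa z-\theta_0$ and $\epsilon=\eta/2$. Then $\tau\theta_0=(1+o(1))a^2$. Let $M=\inf_{\lambda\ge\kappa z}G(\lambda)$. Since $a$ is bounded away from zero and $\sqrt{1-\eta}>1-\eta$, for large $z$ we have
$$M\ge\cosh\{2(1-\eta)a\},\qquad G(\kappa z)=M+o(1),\qquad G\ge0\ \text{ on }[\Lambda,\infty).$$
Define
$$\psi_0(x)=\frac{\bPhi(z)}{\phi(z)}\left\{\frac{\phi(z)}{\phi(x)}\right\}^{1-\kappa}g(z-x)\,\II\{z-B<x<z\},\qquad
\psi(x)=\frac{\psi_0(x)+\II\{x>z\}}{1+M}.$$
Because $B<2z$, we have $\phi(z)\le\phi(x)$ on the support of $\psi_0$. Also $\sup|g|=O(\sqrt B\,\tau^{-3/2})=O(z^{-4})$. So $|\psi|\le1$ for large $z$. The substitution $x=z-y$ gives
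$$\mE_\theta\psi=\frac{w(\theta)\,G(\kappa z-\theta)+p(\theta)}{1+M},\qquad w(\theta)=\frac{\bPhi(z)}{\phi(z)}\,\phi(z-\theta).$$
The Mills ratio $\bPhi/\phi$ is decreasing, so $w\ge p$ for $\theta\le0$ and $w\le p$ for $\theta\ge0$. We read off the required bounds.
\begin{itemize}
\item For $\theta\le0$, $G(\kappa z-\theta)\ge M$, so $\mE_\theta\psi\ge p(\theta)$. At $\theta=0$ the ratio is $1+o(1)$.
\item For $\theta>0$, $G(\kappa z-\theta)\ge-1$, so $\mE_\theta\psi\ge0$.
\item For $\theta\ge\theta_0$, $G(\kappa z-\theta)\le1$, so $\mE_\theta\psi\le2p(\theta)/(1+M)\le p(\theta)/\cosh^2\{(1-\eta)a\}$.
\end{itemize}
Finally, let $\kappa=1/2$ and $\theta\ge0$. For $x\le z$ we have $\phi(x-\theta)/\phi(x)\le\phi(z-\theta)/\phi(z)$. Hence, for large $z$,
$$\mE_\theta\psi_0^2\le\left\{\frac{\bPhi(z)}{\phi(z)}\right\}^2B\sup g^2\;\phi(z-\theta)\le w(\theta)\le p(\theta).$$
The two parts of $\psi$ have disjoint supports, so $\mE_\theta\psi^2\le2p(\theta)/(1+M)^2\le p(\theta)$. \done

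\subsection*{Proof of Proposition \ref{prop:priors}}

Choose $\gamma>0$ with $(1+\gamma)^2<1+\eta$. Put $\zeta=(1+\gamma)z$ and $M=\cosh\{2(1+\gamma)^2a\}$. Then $M=e^{o(z^2)}$, since $\theta_0=o(z)$. Let $\|\cdot\|$ be the norm of the real space $L^{1/\kappa}(\phi)$, and let $\|\cdot\|_*$ be the norm of its dual, which is $L^2(\phi)$ or $L^\infty$.

{\em Step 1: duality.} For $\chi$ in the dual space, the function
$$G_\chi(\lambda)=\int\chi(x)\,e^{(\kappa\zeta-\lambda)(x-\zeta)}\phi(x)\,dx$$
is entire. H\"older's inequality gives $|G_\chi(\lambda)|\le\|\chi\|_*\,e^{-\kappa\zeta^2/2}\,e^{(\re\lambda)^2/(2\kappa)}$. Apply Lemma~\ref{lem:upper} to a multiple of $G_\chi$, with $\Lambda=\kappa\zeta-\theta_0$ and $d=\theta_0$. Here $\sqrt{\tau d}=(1+o(1))(1+\gamma)^{3/2}a$, and $a$ is bounded away from zero. So for large $z$ and all $\chi$,
\begin{equation}\label{eq:dual}
\int\chi\phi\ \le\ M\sup_{\theta_0\le\theta\le\kappa\zeta}\left|\int\chi(x)e^{\theta(x-\zeta)}\phi(x)dx\right|+Me^{-\kappa\zeta^2/2}\|\chi\|_*.
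\end{equation}
Consider the functions $\int e^{\theta(x-\zeta)}d\mu(\theta)$, where $\mu$ is a signed measure on $[\theta_0,\kappa\zeta]$ of total variation at most $M$. They form a compact convex subset of $L^{1/\kappa}(\phi)$. Its sum with the closed ball of radius $Me^{-\kappa\zeta^2/2}$ is closed and convex, and has the right side of \eqref{eq:dual} as its support function. By the separation theorem, this sum contains the constant function $1$.

Write $\mu=\mu_+-\mu_-$ for the Jordan decomposition of the resulting measure. We have obtained
\begin{equation}\label{eq:decomp}
1=m_+(x)-m_-(x)+E(x),\qquad m_\pm(x)=\int e^{\theta(x-\zeta)}d\mu_\pm(\theta),\qquad
\int|E|^{1/\kappa}\phi\le M^{1/\kappa}e^{-\zeta^2/2}.
\end{equation}
The functions $m_\pm$ are nonnegative and nondecreasing, and $m_++m_-\le M$ on $(-\infty,\zeta]$.

{\em Step 2: the priors.} Let $\delta_{\{0\}}$ be the unit mass at zero, and set
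$$d\nu_1=Z_1^{-1}e^{\theta^2/2-\theta\zeta}d\mu_+,\qquad d\nu_0=Z_0^{-1}\left(d\delta_{\{0\}}+e^{\theta^2/2-\theta\zeta}d\mu_-\right),$$
where $Z_0,Z_1$ are the normalizing constants. Then $f_1=\phi m_+/Z_1$ and $f_0=\phi(1+m_-)/Z_0$. We have $Z_0\ge1$ and $|Z_0-Z_1|=|\int E\phi|\le\|E\|\to0$. In particular $Z_1>0$.

By \eqref{eq:decomp}, some $x_0\in[z,z+1]$ has $|E(x_0)|^{1/\kappa}\le M^{1/\kappa}e^{-\zeta^2/2}/\phi(z+1)\to0$. For large $z$ and all $x\le z$,
$$1+m_-(x)\le1+m_-(x_0)\le\frac{M+1+E(x_0)}2=\cosh^2\{(1+\gamma)^2a\}+o(1)\le\cosh^2\{(1+\eta)a\}.$$
The left side of \eqref{eq:post} equals $1/\{1+m_-(x)\}$, so \eqref{eq:post} holds.

{\em Step 3: the bounds \eqref{eq:close}.} For $0\le\theta\le\zeta$ we have $\bPhi(z-\theta)e^{\theta^2/2-\theta\zeta}\le e^{-z^2/2}$. When $\theta\le z$ this follows from $\bPhi(u)\le e^{-u^2/2}$, and when $\theta>z$ from $\theta\zeta\ge\theta^2$. Hence $\int_z^\infty f_0\le(1+M)e^{-z^2/2}$. Next,
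$$\frac{f_1}{f_0}-1=\frac{Z_0-Z_1}{Z_1}-\frac{Z_0}{Z_1}\,\frac{E}{1+m_-}.$$
Since $f_0\le\phi(1+m_-)$ and $1/\kappa\ge1$, the norm of this function in $L^{1/\kappa}(f_0)$ is at most $4\|E\|$ for large $z$. Both bounds in \eqref{eq:close} now follow from $M=e^{o(z^2)}$. \done

\subsection*{Proof of Theorem \ref{thm:policy}}

{\em Validity.} Fix $\vth\in\mR^K$, and let $N_0$ be the number of true nulls with $X_k>z$. The variables $Y_k=\psi(X_k)-\II\{\theta_k\le0,X_k>z\}$ are independent. They satisfy $|Y_k|\le1$, $\mE Y_k\ge0$ and $Y_k^2\le\psi^2(X_k)+\II\{X_k>z\}$. The inequality $e^{-u-u^2}\le1-u$ for $|u|\le1/2$ gives
$$\mE\exp\Big(-h\sum_kY_k-h^2\sum_kY_k^2\Big)\le\prod_k(1-h\,\mE Y_k)\le1.$$
By Markov's inequality, $\mP(N_0>\widehat N_0)\le1/K$.

Consider first the variant of the policy that rejects a uniformly chosen set of $R$ of the $N$ exceedances. Given the data, it makes no false rejection with probability $\prod_{j<R}\{1-N_0/(N-j)\}_+$. This is at least $1-\alpha+1/K$ when $N_0\le\widehat N_0$. So the variant is valid.

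It remains to show that rejecting the $R$ largest statistics is at least as safe. Condition on the order statistics $X_{(1)}>\cdots>X_{(K)}$, which determine $N$ and $R$. The permutation $\sigma$ that assigns hypothesis $\sigma(j)$ to rank $j$ has conditional probability proportional to $\exp\{\sum_j\theta_{\sigma(j)}X_{(j)}\}$. Let $S$ be a set of ranks, and let $i<j$ be ranks outside $S$. Let $A_i$ be the event that rank $i$ is the only true null in $S\cup\{i,j\}$, and define $A_j$ in the same way. The probabilities that $S\cup\{i\}$ and $S\cup\{j\}$ contain a true null differ by $\mP(A_i)-\mP(A_j)$. Exchanging $\sigma(i)$ and $\sigma(j)$ maps $A_i$ bijectively onto $A_j$, and multiplies probabilities by
$$\exp\left\{(\theta_{\sigma(j)}-\theta_{\sigma(i)})(X_{(i)}-X_{(j)})\right\}\ge1.$$
So $\mP(A_i)\le\mP(A_j)$. By repeated exchanges, $\{1,\ldots,R\}$ is the set of $R$ ranks least likely to contain a true null.

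{\em Power.} Put $n=K\bPhi(z)$, so that $n\ge K^\eta$ for large $K$. Also $q=K^{-o(1)}$. For $\vth$ as in the statement, let $m=\mE N=\sum_kp(\theta_k)\ge n$. Proposition~\ref{prop:score} gives
$$\mE\sum_k\psi(X_k)\le(1+o(1))\pi_0n+qm,\qquad\operatorname{Var}\sum_k\psi(X_k)\le\mE\sum_k\psi^2(X_k)\le m.$$
Also $\operatorname{Var}N\le m$. By the inequalities of Chebyshev and Markov, uniformly in $\vth$, we have $N=(1+o_P(1))m$ and
$$\widehat N_0/m\le(1+o(1))(\pi_0+q)+O_P(n^{-1/2}\log K)=(1+o_P(1))(\pi_0+q).$$
Since $r=o(n)$, with probability tending to one $r\le N$ and
$$\prod_{j<r}\Big(1-\frac{\widehat N_0}{N-j}\Big)_+\ge\{1-(1+o_P(1))(\pi_0+q)\}_+^r\ge(1-\pi_0-q)_+^r-o_P(1)\,r(\pi_0+q).$$
The hypothesis implies that $r(\pi_0+q)$ is bounded. So the right side exceeds $1-\alpha+1/K$ with probability tending to one. \done

\subsection*{Proof of Theorem \ref{thm:main}}

Fix $\gamma\in(0,1)$. The series $-\log\tanh u=2\sum_{j\text{ odd}}e^{-2ju}/j$ shows that $-e^{2u}\log\tanh u$ is decreasing. Since $a_r\ge a_1>0$ and $\tanh^{2r}a_r=1-\alpha/\beta$, it follows that
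\begin{equation}\label{eq:gap}
\sup_{r\ge1}\,\tanh^{2r}\{(1-\gamma/2)a_r\}\ <\ 1-\frac\alpha\beta\ <\ \inf_{r\ge1}\,\tanh^{2r}\{(1+\gamma/2)a_r\}.
\end{equation}
Let $\theta_\pm=48(1\pm\gamma)^2a_r^2/(\pi^2t^3)$. Then $\theta_\pm=o(t)$, because $a_r=o(t^2)$, and $\theta_\pm t^3$ is bounded away from zero. It suffices to show that $\theta_-\le\theta^*_K\le\theta_+$ for large $K$.

{\em Upper bound.} Take $\theta_0=\theta_+$, and choose $\eta$ with $(1-\eta)^{5/2}(1+\gamma)\ge1+\gamma/2$. By \eqref{eq:gap}, the number $q$ of Theorem~\ref{thm:policy} satisfies $\liminf(1-q)^r>1-\alpha/\beta'$ for some $\beta'\in(\beta,1)$. Apply the score policy at level $\alpha/\beta'$ with probability $\beta'$, and otherwise reject nothing. By Theorem~\ref{thm:policy} with $\pi_0=0$, this policy is valid at level $\alpha$, and its minimal probability of $r$ discoveries tends to $\beta'>\beta$.

{\em Lower bound.} Take $\theta_0=\theta_-$, $\kappa=1/2$ and $z=t/(1-\eta)$, where $\eta$ satisfies $(1+\eta)(1-\eta)^{-3/2}(1-\gamma)\le1-\gamma/2$. Then $(1+\eta)a\le(1-\gamma/2)a_r$ and $e^{-(1-\eta)z^2/2}=o(1/K)$. For the priors of Proposition~\ref{prop:priors}, the $\chi^2$ divergence between the two laws of $\vec X$ is at most $\{1+o(1/K)\}^K-1\to0$. So their total variation distance tends to zero. By \eqref{eq:bayes}, every valid policy has
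$$\inf_{\vth\in[\theta_0,\infty)^K}\mP_\vth(R\ge r)\le\mP_{\nu_1}(R\ge r)\le\mP_{\nu_0}(R\ge r)+o(1)\le\frac{\alpha+o(1)}{1-\tanh^{2r}\{(1-\gamma/2)a_r\}}+o(1).$$
By \eqref{eq:gap}, the limit superior of the right side is less than $\beta$. \done

\subsection*{Proof of Theorem \ref{thm:avg}}

Fix $\gamma\in(0,1)$ and take $\kappa=1$. At $z=(1\pm\gamma)z_K$, Assumption~\ref{ass} holds with $2a=(1\pm\gamma)^{3/2}\log K$. Note that $\log K=o(z_K^2)$.

{\em Lower bound.} Take $z=(1+\gamma)z_K$. For small $\eta$ and large $K$, the score of Proposition~\ref{prop:score} satisfies $\mE_\theta\psi\le p(\theta)/(2K)$ for $\theta\ge\theta_0$. Let $\delta=\min(\alpha,1-\alpha)/(K+1)$. Given the data, choose one of three actions:
\begin{itemize}
\item with probability $\alpha-\delta\sum_k\psi(X_k)$, reject everything;
\item with probability $\delta$, reject the hypotheses with $X_k>z$;
\item otherwise, reject nothing.
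\end{itemize}
The FWER is at most $\alpha-\delta\sum_k\mE_{\theta_k}\psi+\delta\sum_{k:\theta_k\le0}p(\theta_k)\le\alpha$. On $[\theta_0,\infty)^K$ the average power is
$$\alpha+\delta\sum_k\left\{\frac{p(\theta_k)}K-\mE_{\theta_k}\psi\right\}\ge\alpha+\frac\delta2\,\bPhi(z)=\alpha+\exp\left\{-\left(\tfrac12+o(1)\right)(1+\gamma)^2z_K^2\right\}.$$

{\em Upper bound.} Take $z=(1-\gamma)z_K$, and choose $\eta\le\gamma$ with $(1+\eta)(1-\gamma)^{1/2}\le1$. The right side $q$ of \eqref{eq:post} is then at least $e^{-2(1+\eta)a}\ge K^{\gamma-1}$. Put $\rho=Ke^{-(1-\eta)z^2/2}$. By \eqref{eq:close}, the two laws of $\vec X$ are within $\rho$ in total variation. So \eqref{eq:bayes} gives, for every valid policy,
$$\mE_{\nu_1}\left\{1-(1-q)^R\right\}\le\alpha+2\rho.$$
For large $K$ we have $q\ge3/(2K)$ and $(1-q)^{K-1}\le\rho\le1/(2K)$. Hence $1-(1-q)^j\ge j/K+1/(2K)$ at $j=1$ and $j=K-1$, and by concavity at every $j$ between them. At $j=K$ the left side is at least $1-\rho$. It follows that
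$$\mE_{\nu_1}(R/K)+\frac1{2K}\,\mP_{\nu_1}(0<R<K)\le\alpha+3\rho.$$
The left side is an average over $[\theta_0,\infty)^K$, so the same inequality holds at some $\vth$ in that set. This gives $\Pi^*_{avg}\le\alpha+3\rho$. If the average power at this $\vth$ is at least $\alpha$, it also gives $\mP_\vth(0<R<K)\le6K\rho$. Since
$$\mP_\vth(R=K)\le\mE_\vth(R/K)\le\mP_\vth(R=K)+\mP_\vth(0<R<K),$$
we then have $|\mP_\vth(R=K)-\alpha|\le6K\rho$.

Finally, $6K\rho\le\exp\{-(\frac12+o(1))(1-\gamma)^3z_K^2\}$. Letting $\gamma$ tend to zero slowly proves all the claims. \done

\subsection*{Proof of Proposition \ref{prop:mon}}

Let $X_k\sim N(\theta_0,1)$ and $\pi_0=e^{\theta_0^2/2-\theta_0t}<1$. Given the data, mark each index $k$ independently with probability
$$\min\left\{1,\frac{\pi_0\phi(X_k)}{\phi(X_k-\theta_0)}\right\}=\min\left\{1,e^{-\theta_0(X_k-\theta_0+t)}\right\}.$$
Put $X_k'=X_k$ at marked indices, and draw $X_k'$ independently from $N(3t,1)$ at the others.

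Compare this with the two-group model in which $\theta_k=0$ with probability $\pi_0$, $\theta_k=3t$ otherwise, and the true nulls are the marked indices. For each $k$, the total variation distance between the two laws of the mark and $X_k'$ is at most
$$\pi_0\bPhi(t-\theta_0)\le\frac{\phi(t)}{t-\theta_0}=o(1/K).$$
By validity, $\vec D(\vec X')$ rejects a marked index with probability at most $\alpha+o(1)$.

Since $K\bPhi(t)\to0$, with probability $1-o(1)$ all $X_k$ are at most $\theta_0+t$ and all unmarked $X_k'$ are at least $2t$. In that case $\vec X'\ge\vec X$ coordinatewise. By weak monotonicity, $\vec D(\vec X)$ also rejects a marked index with probability at most $\alpha+o(1)$. On the other hand, when all $X_k\le\theta_0+t$, each index is marked with conditional probability at least $e^{-2\theta_0t}$. So $\vec D(\vec X)$ rejects a marked index with probability at least $\{1-(1-e^{-2\theta_0t})^r\}\mP(R\ge r)-o(1)$. \done

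\begin{thebibliography}{99}

\bibitem[Abraham et~al.(2024)]{ACR24}
Abraham, K., Castillo, I., and Roquain, E. (2024). Sharp multiple testing boundary for sparse sequences. {\em Annals of Statistics}, 52. arXiv:2109.13601.

\bibitem[Boas(1954)]{Boas54}
Boas, R.~P. (1954). {\em Entire Functions}. Academic Press.

\bibitem[Cai and Low(2011)]{CL11}
Cai, T.~T. and Low, M.~G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. {\em Annals of Statistics}, 39:1012--1041.

\bibitem[Dubey and Huo(2026)]{DH26}
Dubey, P. and Huo, X. (2026). Optimal multiple testing under family-wise error control: elementary symmetric polynomials and a scalable algorithm. arXiv:2604.10986.

\bibitem[Finner and Gontscharuk(2009)]{FG09}
Finner, H. and Gontscharuk, V. (2009). Controlling the familywise error rate with plug-in estimator for the proportion of true null hypotheses. {\em Journal of the Royal Statistical Society B}, 71:1031--1048.

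\bibitem[Heller et~al.(2023)]{HKR23}
Heller, R., Krieger, A., and Rosset, S. (2023). Optimal multiple testing and design in clinical trials. {\em Biometrics}, 79:1908--1919.

\bibitem[Holm(1979)]{Holm79}
Holm, S. (1979). A simple sequentially rejective multiple test procedure. {\em Scandinavian Journal of Statistics}, 6:65--70.

\bibitem[Ignatiadis and Wager(2022)]{IW22}
Ignatiadis, N. and Wager, S. (2022). Confidence intervals for nonparametric empirical Bayes analysis. {\em Journal of the American Statistical Association}, 117:1149--1166.

\bibitem[Jin(2008)]{Jin08}
Jin, J. (2008). Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. {\em Journal of the Royal Statistical Society B}, 70:461--493.

\bibitem[Karmakar et~al.(2025)]{KHR25}
Karmakar, R., Heller, R., and Rosset, S. (2025). The bottom-up approach for powerful testing with FWER control. arXiv:2511.13624.

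\bibitem[Lehmann et~al.(2005)]{LRS05}
Lehmann, E.~L., Romano, J.~P., and Shaffer, J.~P. (2005). On optimality of stepdown and stepup multiple test procedures. {\em Annals of Statistics}, 33:1084--1108.

\bibitem[Lepski et~al.(1999)]{LNS99}
Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. {\em Probability Theory and Related Fields}, 113:221--253.

\bibitem[Li and Dong(2026)]{LD26}
Li, L. and Dong, Y. (2026). Minimax regret and monotone optimality in multiple testing. arXiv:2611.03155.

\bibitem[Perlman and Wu(1999)]{PerlmanWu99}
Perlman, M.~D. and Wu, L. (1999). The emperor's new tests. {\em Statistical Science}, 14:355--369.

\bibitem[Polyanskiy and Wu(2019)]{PW19}
Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

\bibitem[Rosenblum et~al.(2014)]{RLY14}
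Rosenblum, M., Liu, H., and Yen, E.-H. (2014). Optimal tests of treatment effects for the overall population and two subpopulations in randomized trials, using sparse linear programming. {\em Journal of the American Statistical Association}, 109:1216--1228.

\bibitem[Rosset et~al.(2022)]{RHPA22}
Rosset, S., Heller, R., Painsky, A., and Aharoni, E. (2022). Optimal and maximin procedures for multiple testing problems. {\em Journal of the Royal Statistical Society B}, 84:1105--1128. Theorem numbers refer to arXiv:1804.10256.

\bibitem[Schweder and Spj{\o}tvoll(1982)]{SS82}
Schweder, T. and Spj{\o}tvoll, E. (1982). Plots of $P$-values to evaluate many tests simultaneously. {\em Biometrika}, 69:493--502.

\bibitem[Wu and Yang(2019)]{WY19}
Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. {\em Annals of Statistics}, 47:857--883.

\end{thebibliography}
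\end{document}
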